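# Certifying a Global Maximum of a Convex Function Over a Convex Set: a Square-Root Law for the Number of Oracle Calls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a convex 1-Lipschitz function and $C$ a closed convex subset of the unit ball of $\mathbb R^n$. One or both are known only through an oracle, which evaluates $f$ and a subgradient, or maximizes a linear function over $C$. In the latter case $C$ is assumed to contain a ball of radius $\varepsilon$. Suppose that $k$ well-chosen oracle calls would prove a given point $\bar x$ to be globally maximal within $\varepsilon/2$. We show that a deterministic algorithm, knowing neither these calls nor $k$, proves maximality within $\varepsilon$ after $\exp\big(O(\sqrt{n\log k\,\log(1/\varepsilon)})\big)$ calls. Arithmetic work is not counted. When exactly one of $f$, $C$ is given by an oracle, the exponent is optimal up to a constant factor, even for randomized algorithms, provided $n$ is large and $(100n)^{19}\le1/\varepsilon\le k\le\varepsilon^{-n}$. The upper bound extends to differences of Lipschitz convex functions over an arbitrary given subset of the ball.

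## 1. Certifying a global maximum of a convex function over a convex set

Denote by $B$ the closed Euclidean unit ball of $\mathbb R^n$. Throughout, $f:\mathbb R^n\to\mathbb R$ is *convex and 1-Lipschitz*, $C\subset B$ is *closed and convex* with support function $\sigma_C$, and $0<\varepsilon\le1/2$. A point $\bar x\in C$ is given, and we put $\gamma:=f(\bar x)$. Our question is how much information on $f$ and $C$ must be gathered to establish that $\bar x$ maximizes $f$ on $C$.

For convex minimization, optimality has short certificates (see [2]). For maximization, Strekalovski [16] obtained a characterization by imposing the first order condition along the entire level surface $\{f=\gamma\}$. Hiriart-Urruty and Ledyaev [12] showed that the feasible part of this surface is enough: if $\inf_Cf<\gamma$, then $\bar x$ is a global maximum exactly when

$$\langle s,c-x\rangle\le0\quad\text{for all }c\in C,\ \text{all }x\in C\text{ with }f(x)=\gamma,\ \text{and all }s\in\partial f(x).\tag{1}$$

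Testing (1) at one point involves two operations, each of which we name a *call*:

- an *evaluation*, which returns $f(x)$ and some $s\in\partial f(x)$ for a chosen $x\in B$;
- a *linearized problem*, which returns some maximizer of $\langle s,\cdot\rangle$ on $C$ for a chosen $s$.

We distinguish three settings.

**(a)** $f$ is given explicitly, and $C$ is known only through linearized problems.

**(b)** $C$ is given explicitly, and $f$ is known only through evaluations.

**(c)** Both are known only through calls.

In (a) and (c) we assume that $C$ contains a ball of radius $\varepsilon$, whose center need not be known. If $\{f\le\gamma\}$ is bounded and $\inf f<\gamma$, every $s\neq0$ is a positive multiple of a subgradient at some point of the level surface. Setting (a) then counts the points of that surface at which Strekalovski's condition is tested.

Condition (1) comprises infinitely many tests in general, whereas a computation performs finitely many. An *$\alpha$-certificate of length $k$* for $\bar x$ is a list of $k$ calls, with their answers, such that

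$$\max_{C'}f'\le\gamma+\alpha$$

for every pair $(f',C')$ which satisfies the standing assumptions and is compatible with these answers. Here $f'=f$ in (a) and $C'=C$ in (b). Any method which rigorously proves $\max_Cf\le\gamma+\alpha$ from $k$ calls, by cutting, branching or otherwise, leaves such a certificate behind.

The shortest certificate has length $2n$ or less for some instances, and at least $(4\alpha)^{-(n-1)/2}$ for others (Example 1.4). Worst-case oracle bounds, such as those of [4] and [6], do not say whether a short certificate can be *found* when there is one. Comparisons with the best certificate of each instance are known for Lipschitz functions of one variable [9], and for convex curves and bodies in the plane [5], [10]. For Lipschitz functions of several variables they are known up to factors exponential in $n$ [1].

Our main result makes this comparison for convex maximization in every dimension. The letters $c_1,c_2,\dots$ denote positive absolute constants.

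**Theorem 1.1.** *In each of the settings (a), (b), (c), there is a deterministic algorithm which, given $\bar x$ and $\varepsilon$, stops after finitely many calls with one of the conclusions*

$$\text{(A)}\quad\max_Cf\le f(\bar x)+\varepsilon,\qquad\qquad\text{(B)}\quad\bar x\text{ is not a global maximum of }f\text{ on }C,$$

*and whose conclusion is always true. If $\bar x$ has an $(\varepsilon/2)$-certificate of length at most $k$, where $k\ge2$, the algorithm reaches (A) after at most*

$$\exp\Big(c_1\sqrt{n\,\log k\,\log(1/\varepsilon)}\Big)\tag{2}$$

*calls. The number $k$ is not part of its input.*

Three comments may help in reading (2).

- The exponent is, up to a constant, the geometric mean of $\log k$ and of $n\log(1/\varepsilon)$, the exponent of exhaustive search. If $k$ and $1/\varepsilon$ are polynomial in $n$, then (2) is $n^{O(\sqrt n)}$ instead of $n^{O(n)}$.
- Only calls are counted. The arithmetic work between calls is at least exponential in $n$.
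- As in (1), the candidate $\bar x$ is given. Nothing is asserted about the cost of locating a maximum.

The proof rests on a geometric lemma. We sample $j$ constraints that one unknown point satisfies together, and balance $k^j$ against $\varepsilon^{-n/j}$. This idea comes from Patel and Vempala [15], who obtained a bound of the same shape for the randomized learning of polyhedra with a margin. We combine it with dependent random choice [8] and with centerpoint cuts (see [3]), which makes the method deterministic.

We use the *centerpoint theorem* [13, Section 1.4]: for every finite nonempty $A\subset\mathbb R^d$ there is a point $b$ such that every closed half-space containing $b$ contains at least $|A|/(d+1)$ points of $A$. Such a point lies in $\operatorname{conv}A$.

**Lemma 1.2.** *Fix a norm on $\mathbb R^d$, and let $\Omega\subset\mathbb R^d$ be a convex set covered by at most $e^\Lambda$ balls of radius $\delta$. Let $A\subset\Omega$ be finite and nonempty, and let $U$ be a finite nonempty family of 1-Lipschitz affine functions. Assume that each $a\in A$ satisfies $L(a)\ge0$ for at least $|U|/k$ members $L$ of $U$. Then for every integer $j\ge1$ there is $b\in\Omega$ such that:*

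*(i) every closed half-space containing $b$ contains at least $|A|\,k^{-j}/(2d+2)$ points of $A$;*

*(ii) $L(b)\ge-2\delta$ for at least $|U|\,e^{-\Lambda/j}/(2k)$ members $L$ of $U$.*

**Proof.** Draw $T=(L_1,\dots,L_j)$ uniformly from $U^j$, and put

$$A_T:=\{a\in A\mid L_1(a)\ge0,\dots,L_j(a)\ge0\}.$$

The mean of $|A_T|/|A|$ is at least $k^{-j}$. Call $T$ *rich* if $|A_T|/|A|\ge k^{-j}/2$. Since this ratio never exceeds 1, $T$ is rich with probability at least $k^{-j}/2$.

For each rich $T$ choose a centerpoint $b_T$ of $A_T$. It satisfies (i). It belongs to $\operatorname{conv}A_T$, so $b_T\in\Omega$ and every entry of $T$ is nonnegative at $b_T$.

One of the covering balls contains $b_T$ for a set $\mathcal T$ of rich tuples of probability at least $e^{-\Lambda}k^{-j}/2$. Let $b$ be one of these centerpoints. Every entry $L$ of every $T\in\mathcal T$ satisfies $L(b)\ge L(b_T)-2\delta\ge-2\delta$. If $p$ is the proportion of members of $U$ with $L(b)\ge-2\delta$, we therefore have $p^j\ge e^{-\Lambda}k^{-j}/2$. This gives (ii). ∎

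A call at the point $b$ is useful whatever the answer is. We exploit this in a form that will also serve in Section 3.

Let $\varphi_1,\dots,\varphi_m$ be unknown convex 1-Lipschitz functions on $B$, and let $0<\delta\le1/2$. A *$\delta$-call* at $(i,x)$, with $x\in B$, returns an affine function $\psi$ such that $\psi\le\varphi_i$ on $B$ and $\psi(x)\ge\varphi_i(x)-\delta$.

A *scenario* is a tuple $(\ell_1,\dots,\ell_m)$ of 1-Lipschitz affine functions. It is *true* if $\ell_i\le\varphi_i$ on $B$ for all $i$. A pair $(i,x)$ with $x\in B$ *refutes it with margin $\mu$* if $\ell_i(x)-\varphi_i(x)\ge\mu$.

**Lemma 1.3.** *For any given set $W$ of scenarios there is a deterministic procedure which ends, after finitely many $\delta$-calls, in success or failure, and has the following properties.*

*(i) In case of success, no scenario of $W$ is true.*

*(ii) Suppose there is a set of at most $k$ pairs, $k\ge2$, such that each scenario of $W$ is refuted with margin $7\delta$ by one of them. Then the procedure succeeds, and the number of its $\delta$-calls is at most*

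$$m^4\exp\Big(c_2\sqrt{n\,\log k\,\log(1/\delta)}\Big).$$

**Proof.** [*Discretization*]. Make a $\delta$-call at $(i,0)$ for each $i$, and subtract the value $\psi(0)$ from $\varphi_i$ and from the $i$-th entry of every scenario. Then $0\le\varphi_i(0)\le\delta$, so $-1\le\varphi_i\le1+\delta$ on $B$.

Scenarios with some $\ell_i(0)>1$ are not true, and we discard them. If $\ell_i(0)<-2$, we raise $\ell_i$ by a constant so that $\ell_i(0)=-2$. This entry remains below $\varphi_i$ on $B$, so neither truth nor refutation is affected. Now $|\ell_i|\le3$ on $B$ for all entries.

Put $\Lambda:=(n+1)\log(7/\delta)$. Recall that a $\delta$-separated subset of a ball of radius 3 in a $d$-dimensional normed space has at most $(1+6/\delta)^d$ points. We choose two such sets.

- Let $W_0$ be a maximal $\delta$-separated subset of $W$ for the norm $\max_i\max_B|\ell_i|$. Then $|W_0|\le e^{m\Lambda}$.
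- Let $\mathcal N$ be a maximal $\delta$-separated subset of $\Omega:=B\times[-2,2]$ for the norm $|x|+|u|$. Then $|\mathcal N|\le e^\Lambda$, and the balls of radius $\delta$ centered on $\mathcal N$ cover $\Omega$.

We say that $(x,u)\in\Omega$ *$i$-covers* a scenario if $\ell_i(x)-u\ge5\delta$.

[*One run, with a guess $k'\ge2$*]. Put

$$j:=\Big\lceil\sqrt{\Lambda/\log k'}\Big\rceil,\qquad\pi:=\frac{(k')^{-j}}{2(n+2)},\qquad\rho:=\frac{e^{-\Lambda/j}}{2k'}.$$

Start from $U:=W_0$ and $\mathcal N_1=\dots=\mathcal N_m:=\mathcal N$, and repeat the following step.

If $U$ is empty, the run succeeds. Otherwise let $A_i$ be the set of points of $\mathcal N_i$ which $i$-cover at least $|U|/k'$ members of $U$. If all the $A_i$ are empty, the run fails. If not, choose $i$ with $A_i\ne\emptyset$. Apply Lemma 1.2 to $A_i$ and to the functions $(x,u)\mapsto\ell_i(x)-u-5\delta$ indexed by $U$. It provides a point $b=(y,v)$. Make a $\delta$-call at $(i,y)$, and let $\psi$ be the answer.

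- *If $\psi(y)>v$*, delete from $\mathcal N_i$ all points of the half-space $\{(x,u)\mid\psi(x)-u\ge\psi(y)-v\}$. None of them lies in the epigraph of $\varphi_i$. By Lemma 1.2(i), at least a proportion $\pi$ of $A_i$ disappears.
- *If $\psi(y)\le v$*, delete from $U$ all scenarios with $\ell_i(y)-v\ge3\delta$. Since $\varphi_i(y)\le v+\delta$, they are refuted with margin $2\delta$. By Lemma 1.2(ii), at least a proportion $\rho$ of $U$ disappears.

If the run succeeds, every member of $W_0$ is refuted with margin $2\delta$. Hence every member of $W$ is refuted with margin $\delta$, and none is true.

The set $U$ takes at most $m\Lambda/\rho+1$ nonempty values. For each of them there are at most $m(\Lambda/\pi+1)+1$ steps. Thus the number of $\delta$-calls in a run, successful or not, is at most

$$\frac{6m^2\Lambda^2}{\pi\rho}\le24(n+2)\,m^2\Lambda^2\,(k')^2\,e^{2\sqrt{\Lambda\log k'}}.\tag{3}$$

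[*The procedure*]. We perform runs with $k'=2,4,8,\dots$, as long as $k'\le2me^\Lambda$, and stop at the first success. If every run fails, the procedure fails. Property (i) has just been proved.

Assume the hypothesis of (ii). For each of its pairs $(i,x)$, choose a point of $\mathcal N$ within distance $\delta$ of $(x,\varphi_i(x)+\delta)$. This point lies in the epigraph of $\varphi_i$, so it is never deleted from $\mathcal N_i$. It $i$-covers every scenario that $(i,x)$ refutes with margin $7\delta$.

In this way we get at most $k_0:=\min\{k,me^\Lambda\}$ pairs made of an index and a point of $\mathcal N$, which together cover $W_0$. One of them covers at least $|U|/k_0$ members of any given $U\subset W_0$. Therefore a run with $k'\ge k_0$ cannot fail.

Consequently there are at most $\log_2(2k)$ runs, and each has $k'\le2k_0\le k^2$. Each also satisfies

$$k'\le2m\min\{k',e^\Lambda\}\le2m\,e^{\sqrt{\Lambda\log k'}}.$$

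By (3), the total number of $\delta$-calls is at most

$$m+96(n+2)\,m^4\Lambda^2\log_2(2k)\,e^{4\sqrt{2\Lambda\log k}}.$$

Factors polynomial in $n$, $\log k$ and $\log(1/\delta)$ are absorbed by the exponential, and (ii) follows. ∎

**Proof of Theorem 1.1.** [*The algorithm*]. We obtain $\gamma$ by at most one evaluation, and we put $\delta:=\varepsilon^2/56$. Consider $\varphi_1:=f$ and $\varphi_2:=\sigma_C$. An evaluation provides a $\delta$-call for $\varphi_1$. A linearized problem with answer $c$ provides the $\delta$-call $\psi=\langle\cdot,c\rangle$ for $\varphi_2$.

To each $(z,\theta)\in B\times B$ we attach the scenario

$$\ell_1:=\gamma+\varepsilon+\langle\theta,\cdot-z\rangle,\qquad\ell_2:=\langle\cdot,z\rangle.$$

In setting (c), $W$ consists of all these scenarios. In (a) we keep only the entry $\ell_2$, and only those $z$ with $f(z)\ge\gamma+\varepsilon$. In (b) we keep only the entry $\ell_1$, and only $z\in C$. In each case $W$ is known to the algorithm.

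We apply Lemma 1.3, and answer (A) on success and (B) on failure. If some $z\in C$ has $f(z)\ge\gamma+\varepsilon$, the scenario attached to $z$ and $\theta\in\partial f(z)$ belongs to $W$ and is true. So the answer (A) is always correct.

[*A certificate supplies the refuting pairs*]. Take an $(\varepsilon/2)$-certificate of length at most $k$. Let $x_i$ be its evaluation points and $s_j$ its nonzero directions, normalized so that $|s_j|=1$. In (b) and (c) there is at least one $x_i$, since otherwise any constant could be added to $f$. Define

$$\hat f(z):=\max_{\theta\in B}\min_i\big[f(x_i)+\langle\theta,z-x_i\rangle\big],\qquad\hat C:=\{z\in B\mid\langle s_j,z\rangle\le\sigma_C(s_j)\text{ for all }j\},\tag{4}$$

except that $\hat f:=f$ in (a) and $\hat C:=C$ in (b).

The function $\hat f$ is convex and 1-Lipschitz. It majorizes $f$, as one sees by taking $\theta\in\partial f(z)$, and it equals $f$ at every $x_i$. The set $\hat C$ contains $C$ and has the same support values at the $s_j$. Hence $(\hat f,\hat C)$ is compatible with the answers, and

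$$\hat f\le\gamma+\varepsilon/2\quad\text{on }\hat C.$$

Consider a scenario of $W$, attached to $(z,\theta)$, which no $s_j$ refutes with margin $7\delta=\varepsilon^2/8$. We claim that $z$ is within $\varepsilon/4$ of $\hat C$. This is clear in (b). In (a) and (c), choose $c_0$ with $c_0+\varepsilon B\subset C$, and put $z':=(1-\varepsilon/8)z+(\varepsilon/8)c_0\in B$. We have

$$\langle s_j,z\rangle<\sigma_C(s_j)+\varepsilon^2/8,\qquad\langle s_j,c_0\rangle\le\sigma_C(s_j)-\varepsilon.$$

So $z'\in\hat C$, and $|z-z'|\le\varepsilon/4$.

It follows that $\hat f(z)\le\gamma+3\varepsilon/4$. In (a) this contradicts the definition of $W$. In (b) and (c), formula (4) gives an index $i$ with

$$\ell_1(x_i)-f(x_i)\ge\varepsilon/4\ge7\delta.$$

Thus the hypothesis of Lemma 1.3(ii) holds with $m\le2$, and the bound (2) follows.

[*The answer (B) is correct*]. Let $\bar x$ be a global maximum. Make the available calls at all points of a finite $(\varepsilon/8)$-net of $B$. Any compatible pair satisfies $|f'-f|\le\varepsilon/4$ and $|\sigma_{C'}-\sigma_C|\le\varepsilon/4$ on $B$, hence $C'\subset C+(\varepsilon/4)B$. These calls therefore form an $(\varepsilon/2)$-certificate, and by the preceding step the procedure succeeds. ∎

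**Example 1.4.** In setting (a), take $n\ge2$, $f(x)=|x|$ and $\varepsilon\le1/(2\sqrt n)$. If $C$ is a cube inscribed in $\frac12B$ and $\bar x$ is a vertex, the $2n$ facet normals give a 0-certificate, although (1) involves $2^n$ points.

If $C=\frac12B$, $|\bar x|=\frac12$ and $0<\alpha<\frac14$, the directions of an $\alpha$-certificate must come within the angle $\vartheta=\arccos\frac1{1+2\alpha}$ of every unit vector. A spherical cap of this radius has normalized measure at most $\sin^{n-1}\vartheta\le(4\alpha)^{(n-1)/2}$. So at least $(4\alpha)^{-(n-1)/2}$ calls are needed.

## 2. Showing that the exponent cannot be lowered

One might hope to replace (2) by a polynomial in $n$, $k$ and $1/\varepsilon$. This is impossible, even if the certificate is exact, $k$ is known, and random errors are tolerated.

**Theorem 2.1.** *Assume*

$$n\ge152^2,\qquad M:=\min\{k,1/\varepsilon\}\ge(100n)^{19},\qquad k\le\varepsilon^{-n}.$$

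*In setting (a) or (b), consider a possibly randomized algorithm which makes at most $q$ calls. Suppose that it answers (A) with probability at least $2/3$ whenever $\bar x$ has a 0-certificate of length at most $k$, and with probability at most $1/3$ whenever (A) is false. Then*

$$q\ge\exp\Big(c_3\sqrt{n\,\log k\,\log M}\Big).\tag{5}$$

- For $k\ge1/\varepsilon$, the exponents in (2) and (5) agree up to a constant factor.
- In (a) the proof uses a single function $f$, and in (b) a single set $C$.
- The proof starts from one reference body and modifies it in two ways that few calls can detect. Hidden facets create a short certificate, while a hidden extreme point destroys optimality. Hiding a point is a standard device (see [4]). Squaring a scalar product, so that orthogonality becomes contact with a supporting half-space, was used by Erickson [7] for half-space emptiness problems.

**Proof.** [*Parameters*]. Put

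$$\frac1\lambda:=\lfloor M^{1/19}\rfloor,\qquad t:=\min\Big\{\Big\lfloor\frac{\log k}{\log M}\Big\rfloor,\Big\lfloor\frac n{152^2}\Big\rfloor\Big\}\ge1.$$

Let $r$ be the largest even integer with $tr^2\le n$. Put $N:=rt$ and $K:=\lambda^{-3t-15}$. Then

$$r\ge152,\qquad N\ge\tfrac12\sqrt{nt},\qquad\lambda\le\frac1{100N},\qquad\varepsilon\le\lambda^{19},\qquad13K\le\lambda^{-19t}\le k.\tag{6}$$

[*The reference body*]. Let $\mathcal E$ be the space of symmetric block-diagonal matrices with $t$ blocks of order $r$, with the Frobenius scalar product. Its dimension is at most $n$, and we regard it as a subspace of $\mathbb R^n$. Let $\mathcal D\subset\mathcal E$ consist of the positive semidefinite matrices whose blocks all have trace 1. Its elements have norm at most $\sqrt t$. Put

$$\mathcal G:=\{X\in\mathcal D\mid\text{at least }N/2\text{ eigenvalues of }X\text{ are}\ge\lambda^3\},\qquad\mathcal C_0:=\operatorname{conv}\mathcal G.$$

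The set $\mathcal G$ is compact and contains $I/r$.

Let $\Sigma\subset\mathbb R^N$ be the product of $t$ unit spheres of $\mathbb R^r$. For $w=(w_1,\dots,w_t)\in\Sigma$, let $[w]\in\mathcal D$ be the matrix with blocks $w_bw_b^{\mathsf T}$. In what follows $w$ is uniformly distributed on $\Sigma$.

For every orthogonal projector $\Pi\in\mathcal E$ of rank $N/2$ and every $a>0$,

$$\mathbb P\big(|\Pi w|^2\le a\big)\le2(2Na)^{N/4}.\tag{7}$$

To see this, write $w_b=g_b/|g_b|$, where $g$ is standard Gaussian in $\mathbb R^N$. The event $|g|^2\le2N$ is independent of $w$ and has probability at least $1/2$. Moreover $|\Pi g|^2\le|g|^2|\Pi w|^2$. So the left side of (7) is at most $2\,\mathbb P(|\Pi g|^2\le2Na)$. Each of the $N/2$ independent coordinates of $\Pi g$ has modulus at most $\sqrt{2Na}$ with probability at most $\sqrt{2Na}$, which gives (7).

**Claim 1.** *For each $X\in\mathcal G$, $\ \mathbb P\big(\langle[w],X\rangle<\lambda^5\big)\le2\lambda^{N/4}$.*

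Diagonalizing the blocks of $X$, we find a projector $\Pi\in\mathcal E$ of rank $N/2$ with $X\succeq\lambda^3\Pi$. The event thus forces $|\Pi w|^2<\lambda^2$. Since $2N\lambda^2\le\lambda$, the claim follows from (7).

**Claim 2.** *For each $H\in\mathcal E$, $\ \mathbb P\big(\langle H,[w]\rangle<\min_{X\in\mathcal G}\langle H,X\rangle\big)\le2\lambda^{N/4}$.*

Adding a multiple of the identity to a block of $H$ changes $\langle H,\cdot\rangle$ by a constant on $\mathcal D$. We may therefore assume that each block has smallest eigenvalue 0. In an eigenbasis adapted to the blocks, let $\Pi$ project onto the eigenvectors of the $N/2$ largest eigenvalues, and let $h\ge0$ be the least of these eigenvalues. Then

$$H\succeq h\Pi,\qquad\langle H,I-\Pi\rangle\le hN/2.$$

Each block of $\lambda^3(I-\Pi)$ has trace less than 1. Complete this trace to 1 by adding a multiple of the projector onto a kernel vector of the corresponding block of $H$. The result is a matrix $X\in\mathcal G$ with $\langle H,X\rangle\le h\lambda^3N/2$.

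The event thus forces $h|\Pi w|^2<h\lambda^3N/2$, hence $|\Pi w|^2<\lambda^3N/2$. Since $N^2\lambda^3\le\lambda$, the claim follows from (7).

Next, for $v\in\Sigma$, consider the slab

$$R_v:=\{w\in\Sigma\mid|\langle w_b,v_b\rangle|\le\lambda^3\text{ for all }b\},$$

and let $S_v\in\mathcal D$ be the conditional mean of $[w]$ given $w\in R_v$. The variable $|\langle w_b,v_b\rangle|$ has a nonincreasing density on $[0,1]$, so $\mathbb P(R_v)\ge\lambda^{3t}$. By symmetry the blocks of $S_v$ are

$$\tau\,v_bv_b^{\mathsf T}+\frac{1-\tau}{r-1}\big(I-v_bv_b^{\mathsf T}\big),$$

where $\tau\in[0,\lambda^6]$ does not depend on $v$. Consequently

$$\langle S_v,[v]\rangle\le t\lambda^6,\qquad\|S_v-S_{v'}\|\le2|v-v'|.\tag{8}$$

**Claim 3.** *Let $w^1,\dots,w^K$ be independent and uniform on $\Sigma$. With probability at least $0.99$,*

$$\operatorname{dist}\big(S_v,\operatorname{conv}\{[w^1],\dots,[w^K]\}\big)\le\lambda^6\quad\text{for all }v\in\Sigma.\tag{9}$$

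Fix $v$, and split the sample into $\lambda^{-2}$ batches of size $\lambda^{-3t-13}$. The number of points of a batch which fall in $R_v$ is binomial, with mean at least $\lambda^{-13}\ge32t\lambda^{-12}$. By Chebyshev's inequality it is at least $16t\lambda^{-12}$ with probability at least $3/4$.

Condition on which points fall in $R_v$, and suppose there are at least that many. The average of their matrices $[w^j]$ then has mean square distance at most $\lambda^{12}/16$ from $S_v$. By Markov's inequality it is within $\lambda^6/2$ of $S_v$ with probability at least $3/4$.

Each batch therefore provides such an average with probability greater than $1/2$. All batches fail with probability at most $2^{-1/\lambda^2}$.

The set $\Sigma$ has a $(\lambda^6/4)$-net with at most $(1+8\sqrt t\,\lambda^{-6})^N\le\lambda^{-7N}$ points. By (6), $7N\log(1/\lambda)\le0.07\lambda^{-2}$, so $\lambda^{-7N}2^{-1/\lambda^2}<0.01$. A union bound over the net, together with (8), proves the claim.

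[*Two modifications*]. With $w^1,\dots,w^K$ as above and $v$ uniform on $\Sigma$, define

$$\mathcal C_-:=\{X\in\mathcal C_0\mid\langle[w^j],X\rangle\ge\lambda^5\text{ for all }j\},\qquad\mathcal C_+:=\operatorname{conv}\big(\mathcal G\cup\{[v]\}\big).$$

Both contain $I/r$. Put $\kappa:=1/(2t)$. From (6),

$$\lambda^6+\varepsilon\sqrt t\le\tfrac12\kappa\lambda^5,\qquad\kappa^2\big(\tfrac12\lambda^5-t\lambda^6\big)>\varepsilon.\tag{10}$$

We now turn each $\mathcal C\in\{\mathcal C_0,\mathcal C_-,\mathcal C_+\}$ into an instance.

[*Setting (a)*]. Let $E:=I/\sqrt N$, a unit vector, and put

$$C:=\kappa\,\mathcal C+\varepsilon B,\qquad\bar x:=\frac\kappa rI+\varepsilon E,$$

$$f(y):=\max\Big\{\langle E,y-\bar x\rangle,\ \max_{v'\in\Sigma}\kappa\big(\tfrac12\kappa\lambda^5-\langle S_{v'},y\rangle\big)\Big\}.$$

The standing assumptions hold, $\bar x\in C$ and $f(\bar x)=0$. Neither $f$ nor $\bar x$ depends on $\mathcal C$.

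Suppose $\mathcal C=\mathcal C_-$ and (9) holds. Solve the linearized problems in the directions $E$ and $-[w^j]$. Every point $y$ of a compatible set $C'\subset B$ satisfies

$$\langle E,y-\bar x\rangle\le0,\qquad\langle[w^j],y\rangle\ge\kappa\lambda^5-\varepsilon\sqrt t\quad\text{for all }j.$$

By (9) and (10), $\langle S_{v'},y\rangle\ge\frac12\kappa\lambda^5$ for all $v'$, so $f(y)\le0$. This is a 0-certificate of length $K+1\le k$.

If $\mathcal C=\mathcal C_+$, then $\kappa[v]\in C$, and $f(\kappa[v])>\varepsilon$ by (8) and (10). So (A) is false.

[*Setting (b)*]. Put

$$f:=\sigma_{\kappa\mathcal C},\qquad\bar x:=-\frac{\kappa\lambda^5}{2t}I,\qquad C:=\operatorname{conv}\big(\{\bar x\}\cup\{-\kappa S_{v'}\mid v'\in\Sigma\}\big).$$

The standing assumptions hold, $f(\bar x)=-\frac12\kappa^2\lambda^5$, and neither $C$ nor $\bar x$ depends on $\mathcal C$.

Suppose $\mathcal C=\mathcal C_-$ and (9) holds. Evaluate $f$ at $\bar x$ and at the points $-\kappa[w^j]$. At the latter points its value is at most $-\kappa^2\lambda^5$. Every compatible convex 1-Lipschitz function $f'$ therefore satisfies

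$$f'(-\kappa S_{v'})\le-\kappa^2\lambda^5+\kappa\lambda^6\le f(\bar x)\quad\text{for all }v',$$

hence $f'\le f(\bar x)$ on $C$. This is again a 0-certificate of length $K+1$.

If $\mathcal C=\mathcal C_+$, then $f(-\kappa S_v)\ge-\kappa^2t\lambda^6>f(\bar x)+\varepsilon$. So (A) is false.

[*The modifications go unnoticed*]. In both settings, a call is answered by supplying a minimizer over $\mathcal C$ of a linear function $\langle H,\cdot\rangle$, with $H\in\mathcal E$. For $\mathcal C_0$, fix a Borel choice of minimizer $X(H)\in\mathcal G$. For $\mathcal C_\pm$, use the same $X(H)$ whenever it is a minimizer over $\mathcal C_\pm$.

Fix the random choices of the algorithm. On $\mathcal C_0$ it then makes a fixed sequence of at most $q$ calls $H_i$.

- The run on $\mathcal C_-$ is identical unless some $X(H_i)$ lies outside $\mathcal C_-$. By Claim 1 this has probability at most $2qK\lambda^{N/4}$.
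- The run on $\mathcal C_+$ is identical unless $\langle H_i,[v]\rangle<\langle H_i,X(H_i)\rangle$ for some $i$. By Claim 2 this has probability at most $2q\lambda^{N/4}$.

Let $p_0$ be the probability of the answer (A) on $\mathcal C_0$. Averaging over the random choices and using Claim 3, we obtain

$$0.99\cdot\tfrac23-2qK\lambda^{N/4}\le p_0\le\tfrac13+2q\lambda^{N/4}.$$

By (6), it follows that

$$q\ge\frac{\lambda^{-N/4}}{13K}\ge\lambda^{-N/4+19t}\ge\lambda^{-N/8}.$$

Finally, $k\le M^n$ gives $t\ge\log k/(2\cdot152^2\log M)$. Together with $N\ge\frac12\sqrt{nt}$ and $\log(1/\lambda)\ge\frac1{38}\log M$, this proves (5). ∎

## 3. Extending the upper bound to differences of convex functions

Lemma 1.3 places no restriction on the shape of $W$. We can therefore drop the convexity of both the objective and the feasible set, provided the unknown ingredients remain convex.

Let $S\subset B$ be *any* explicitly given nonempty set, for instance a mixed-integer one. Let $g_i,h_i$ $(1\le i\le m)$ be convex 1-Lipschitz functions on $\mathbb R^n$, each known only through evaluations at points of $B$. Put

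$$F:=\min_{1\le i\le m}(h_i-g_i).$$

For a given level $\gamma$, an $\alpha$-certificate is now a list of evaluations whose answers force $\sup_SF\le\gamma+\alpha$.

This covers the maximization of $h_1-g_1$ on $S$ under the constraints $h_i-g_i\ge0$, $i\ge2$. Subtract the candidate value from $h_1$ and take $\gamma=0$. Then $\sup_SF\le\varepsilon$ says that no point satisfying all constraints with slack greater than $\varepsilon$ improves on the candidate by more than $\varepsilon$.

**Theorem 3.1.** *There is a deterministic algorithm which, given $\gamma$ and $\varepsilon$, stops after finitely many evaluations with a true conclusion, either $\sup_SF\le\gamma+\varepsilon$ or $\sup_SF>\gamma$. If there is an $(\varepsilon/2)$-certificate of length at most $k$, where $k\ge2$, it reaches the first conclusion after at most*

$$m^4\exp\Big(c_4\sqrt{n\,\log k\,\log(1/\varepsilon)}\Big)$$

*evaluations.*

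**Proof.** [*The algorithm*]. We apply Lemma 1.3, with $\delta:=\varepsilon/28$, to the $2m$ convex 1-Lipschitz functions $h_i$ and

$$g_i^*(s):=\max_{x\in B}\big[\langle s,x\rangle-g_i(x)\big].$$

The method of centers of gravity minimizes a convex 2-Lipschitz function on $B$ within $\delta$ using $O(n\log(1/\delta))$ evaluations [14]. Applied to $g_i-\langle s,\cdot\rangle$, it yields a point $x$ such that $\psi:=\langle\cdot,x\rangle-g_i(x)$ answers a $\delta$-call for $g_i^*$ at $s$.

The scenarios are indexed by $z\in S$, $\theta_1,\dots,\theta_m\in B$ and $u_1,\dots,u_m\in\mathbb R$. Their entries are

$$\ell_i:=u_i+\gamma+\varepsilon+\langle\theta_i,\cdot-z\rangle\ \text{ for }h_i,\qquad\ell_i^*:=\langle\cdot,z\rangle-u_i\ \text{ for }g_i^*.$$

If $F(z)\ge\gamma+\varepsilon$, the choice $u_i=g_i(z)$, $\theta_i\in\partial h_i(z)$ gives a true scenario. So success implies the first conclusion.

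[*A certificate supplies the refuting pairs*]. Take an $(\varepsilon/2)$-certificate. Let $J$ be the set of indices $i$ for which it evaluates both $h_i$ and $g_i$. For $i\notin J$, shifting an unevaluated function by a constant makes $h_i-g_i>\gamma+\varepsilon$ on $B$. For $i\in J$, replace $h_i$ by the function $\hat h_i$ defined as in (4), and replace $g_i$ by the maximum $\check g_i$ of its returned tangent planes. These changes are compatible with the answers.

Consider any scenario. By the definition of a certificate, there is $i\in J$ with

$$\hat h_i(z)-\check g_i(z)\le\gamma+\varepsilon/2.$$

There are two cases.

- If $\check g_i(z)\ge u_i+\varepsilon/4$, some returned subgradient $s\in\partial g_i(x)$ satisfies $g_i(x)+\langle s,z-x\rangle\ge u_i+\varepsilon/4$. Since $g_i^*(s)=\langle s,x\rangle-g_i(x)$, this reads $\ell_i^*(s)-g_i^*(s)\ge\varepsilon/4$.
- Otherwise $\hat h_i(z)<u_i+\gamma+3\varepsilon/4$. By (4), some evaluation point $x$ satisfies $\ell_i(x)-h_i(x)\ge\varepsilon/4$.

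As $\varepsilon/4=7\delta$, Lemma 1.3(ii) applies and gives the announced bound.

[*Failure*]. If $\sup_SF\le\gamma$, evaluating all the functions on an $(\varepsilon/8)$-net of $B$ gives an $(\varepsilon/2)$-certificate, so the procedure succeeds. Failure therefore implies the second conclusion. ∎

**Remark 3.2.** For $m=1$, the exponent in Theorem 3.1 is optimal up to a constant factor under the assumptions of Theorem 2.1, when $k\ge1/\varepsilon$. Indeed, take $S=C$, $h_1=f$ and $g_1=0$ in the instances built for setting (b). One further evaluation, of $g_1$, completes the certificate, and $K+2\le k$ by (6).

Two questions remain. First, when $k$ is much smaller than $1/\varepsilon$, the bound (5) gives only $k^{c_3\sqrt n}$, and we do not know whether $k^{O(\sqrt n)}$ calls, times a power of $\log(1/\varepsilon)$, always suffice. Second, differences of convex functions (see [11]) include every function that becomes convex after adding a multiple of $|x|^2$, but not all the tangentially convex functions treated in [12]. We do not know whether a bound like (2) holds for that whole class.
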